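\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Short proofs for adaptive nuclear norm penalization\\ in reduced rank regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short proofs are given for the two central results of Chen, Dong and Chan on the adaptive nuclear norm: the global optimality of adaptive singular value soft-thresholding, and the prediction bound for the resulting regression estimator. Optimality and uniqueness are obtained together, from an induction on the rank and the completion of a square. The argument assumes only the singular value decomposition and involves no analysis of equality cases. It also gives an exact condition for uniqueness. The prediction bound is read off from the operator norm of the thresholding residual, with no use of the penalized criterion or of convexity. The bound obtained has no approximation term, and its constant is never larger than the original one.
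\end{abstract}

\section{Introduction}

Suppose that an $n\times q$ response matrix $Y$ depends on a fixed $n\times p$ design matrix $X$ through
\begin{equation}
Y=XC+E,\label{model}
\end{equation}
where $C$ is an unknown matrix of low rank and $E$ is noise. For a matrix $A$, write $r(A)$ for its rank and $d_1(A)\geq d_2(A)\geq\cdots$ for its singular values, so that $d_1$ is the operator norm. The inner product $\langle A,B\rangle=\mathrm{tr}(A^\T B)$ induces the Frobenius norm $\|\cdot\|_F$.

\citet{bunea} studied least squares estimation of $C$ with a rank penalty, and \citet{yuan} used a nuclear norm penalty. \citet{cdc} interpolated between the two by means of the adaptive nuclear norm (ANN), a sum $\sum_i w_id_i(\cdot)$ with non-decreasing weights. Their theory rests on two results. Their Theorem 2.3 states that the non-convex ANN approximation problem is solved by soft-thresholding a singular value decomposition (SVD), and that the solution is unique if the SVD is. Their Theorem 4.3 bounds the prediction error of the corresponding estimator in model (\ref{model}). Theorem numbers refer to the arXiv version.

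The thresholding formula was also obtained by \citet[Proposition 2]{gl}, and later by \citet{xie}. \citet{cdc} and \citet{xie} both quote the trace inequality of \citet{vn}, and for uniqueness the former also quote its equality case. A complete proof along these lines must therefore establish the inequality, for instance by the doubly stochastic matrices of \citet{mirsky}, and then determine when each step is tight; see \citet[Section 2.2]{younes}. Other elementary treatments of the inequality are due to \citet{grig} and \citet{carlsson}. For the prediction bound, \citet{cdc} compare the criterion at two points. They split the penalty into a difference of convex functions, prove the required convexity through symmetric gauge functions, and finish with trace duality and the Cauchy--Schwarz and Young inequalities.

We prove both theorems in stronger forms, using two ideas. Firstly, we apply the trace inequality to the data matrix minus a small multiple of the proposed solution. The part held back completes a square, so that optimality and uniqueness come from the same calculation and the equality case is not needed. The inequality itself is proved in a few lines, by an induction that is a recursive form of the summation by parts used in the classical proofs. Secondly, thresholding moves the projected data only a short distance in operator norm, and the estimation error has low rank. These two facts already imply the prediction bound. This second device is standard: \citet{rh} use it for hard-thresholding, and \citet{klt} and \citet{wang} also analyze soft and weighted thresholding through their explicit forms. Our observation is that it recovers the whole ANN bound, including the dependence of its constant on the weights.

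\section{Adaptive nuclear norm approximation}\label{sec2}

We begin with the case $X=I$. Let $h=\min(n,q)$ and fix any SVD $Y=\sum_{i=1}^h d_iu_iv_i^\T$, where $d_i=d_i(Y)$. For $\lambda\geq0$ and $0\leq w_1\leq\cdots\leq w_h$, the criterion is
\begin{equation}
f(C)=\frac12\|Y-C\|_F^2+\lambda\sum_{i=1}^h w_id_i(C),\qquad C\in\Re^{n\times q}.\label{crit}
\end{equation}
With $x_+=\max(x,0)$, the adaptively soft-thresholded matrix is
\begin{equation}
S=\mathcal S_{\lambda w}(Y)=\sum_{i=1}^h s_iu_iv_i^\T,\qquad s_i=(d_i-\lambda w_i)_+.\label{asvt}
\end{equation}

\begin{theorem}\label{thm:opt}
Let $\eta\in[0,1]$ be any number for which $d_i-\eta s_i$ is non-increasing in $i$. Then
\begin{equation}
f(C)\geq f(S)+\frac\eta2\|C-S\|_F^2\qquad\mbox{for all }C\in\Re^{n\times q}.\label{growth}
\end{equation}
In particular, $S$ is a global minimizer of $f$. It is the only one if and only if
\begin{equation}
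s_k=s_{k+1}\quad\mbox{whenever}\quad d_k=d_{k+1}.\label{ties}
\end{equation}
\end{theorem}

If $Y$ has a unique SVD, its non-zero singular values are distinct. A tie can then occur only at $d_k=d_{k+1}=0$, where $s_k=s_{k+1}=0$. Hence (\ref{ties}) holds, and Theorem \ref{thm:opt} contains Theorem 2.3 of \citet{cdc}. The proofs of this and the later results are collected in the Appendix.

Inequality (\ref{growth}) does the work that strong convexity does for the ordinary nuclear norm. It is similar in spirit to the curvature lemma of \citet{vulei} for principal subspaces, whose constant is also governed by a spectral gap. \citet{wang} obtain quadratic growth for folded-concave penalties, but in their setting the whole criterion is strongly convex.

\section{Adaptive nuclear norm estimation in regression}

Return to model (\ref{model}). Let $X^+$ be the Moore--Penrose inverse of $X$, and let $P=XX^+$. The ANN regression criterion is
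\begin{equation}
F(B)=\frac12\|Y-XB\|_F^2+\lambda\sum_i w_id_i(XB),\qquad B\in\Re^{p\times q}.\label{regcrit}
\end{equation}
In the regression setting, $d_i$, $s_i$ and $S$ denote the quantities of Section \ref{sec2} computed from $PY$ in place of $Y$. The ANN estimator is $\hat C=X^+S$. Since $s_i=0$ whenever $d_i=0$, the columns of $S$ lie in the column space of $X$, and so
\begin{equation}
X\hat C=S=\mathcal S_{\lambda w}(PY).\label{fit}
\end{equation}
The estimated rank $\hat r=r(\hat C)$ is the number of positive $s_i$. The data-driven weights of \citet{cdc}, modelled on the adaptive lasso \citep{zou}, are
\begin{equation}
w_i=d_i^{-\gamma},\qquad\gamma\geq0.\label{weights}
\end{equation}
With these weights we take $\lambda>0$ and use the conventions $0^0=1$, $0^{-\gamma}=\infty$ for $\gamma>0$, and $0\cdot\infty=0$.

\begin{corollary}\label{cor:reg}
For non-negative, non-decreasing weights, $\hat C$ minimizes (\ref{regcrit}). For the weights (\ref{weights}), every $p\times q$ matrix $B$ satisfies
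\[
F(B)\geq F(\hat C)+\frac{1}{2(1+\gamma)}\|XB-X\hat C\|_F^2.
\]
\end{corollary}

Under (\ref{weights}), all minimizers therefore have the same fitted values, even when $PY$ has repeated singular values.

\section{Rank recovery and error bounds}

Let $r^*=r(C)\geq1$ and $r_x=r(X)$. Fix $\theta>0$ and $\delta\in(0,1]$. We work under the same conditions as \citet{cdc}.

\begin{assumption}\label{a1}
The entries of $E$ are independent, each with distribution $N(0,\sigma^2)$, where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{a2}
With $t=(1+\theta)\sigma(\sqrt{r_x}+\sqrt q)/\delta$, the signal satisfies $d_{r^*}(XC)>2t$, and the tuning parameter is $\lambda=t^{\gamma+1}$.
\end{assumption}

\begin{theorem}\label{thm:pred}
Suppose that Assumptions \ref{a1}--\ref{a2} hold and that the weights are (\ref{weights}). Put $\kappa=\delta+\max\{\delta,(2-\delta)^{-\gamma}\}$. With probability greater than $1-\exp\{-\theta^2(r_x+q)/2\}$, we have $\hat r=r^*$ and
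\begin{equation}
\|X\hat C-XC\|_F^2\leq2\kappa^2\lambda^{\frac{2}{\gamma+1}}r^*.\label{new}
\end{equation}
On the same event, with $c=d_1(XC)/d_{r^*}(XC)$,
\begin{align}
\|X\hat C-XC\|_F^2\leq{}&\frac{1+a}{1-a}\|XB-XC\|_F^2\notag\\
&+\frac{\{\sqrt2\delta+2(2-\delta)^{-\gamma}-(2c+\delta)^{-\gamma}\}^2}{a(1-a)}\,\lambda^{\frac{2}{\gamma+1}}r^*\label{old}
\end{align}
for all $0<a<1$ and all $p\times q$ matrices $B$.
\end{theorem}

Inequality (\ref{old}) is Theorem 4.3 of \citet{cdc}, here without their restriction $r(B)\leq r^*$. The second assertion of their theorem is the case $B=C$, $a=1/2$. Letting $r_x+q\to\infty$ gives their Theorem 4.2 on rank consistency.

One step of the original derivation of (\ref{old}) bounds $\|X\hat C-XB\|_F^2$ by $\|X\hat C-XC\|_F^2+\|XB-XC\|_F^2$, which for general $B$ omits a cross term. The present proof has no such step, and it confirms that the stated bound is correct.

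Prespecified weights are handled in the same way.

\begin{corollary}\label{cor:fixed}
Let the weights be non-negative and non-decreasing. Suppose that, for some $M>0$, $w_i\leq M$ for $i\leq r^*$ and $w_i\geq M$ for $i>r^*$. Let Assumptions \ref{a1}--\ref{a2} hold with $\lambda=t/M$ in place of $\lambda=t^{\gamma+1}$. With probability greater than $1-\exp\{-\theta^2(r_x+q)/2\}$, we have $\hat r=r^*$ and
\[
\|X\hat C-XC\|_F^2\leq2(1+\delta)^2M^2\lambda^2r^*.
\]
\end{corollary}

Because $w_1\leq M$, the right side is at most $4\{(2+\sqrt2\delta)M-w_1\}^2\lambda^2r^*$. This gives Corollary 4.4 of \citet{cdc}.

\section{Discussion}

The proofs of the two theorems are independent of each other. That of Theorem \ref{thm:opt} quotes only the existence of the SVD. That of Theorem \ref{thm:pred} quotes Weyl's inequality and the tail bound for the norm of a Gaussian matrix. The original argument needs both of these already for rank consistency, so the prediction bound requires no further tools.

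The short proof also shows what each assumption is for. Normality serves only to make the event $d_1(PE)\leq\delta t$ likely, and on that event the conclusions hold for any noise. The signal condition is needed for rank recovery and for the factor $(2-\delta)^{-\gamma}$, but not for the rate. Without it, the same event still gives $\hat r\leq r^*$, and $\min(d_i,\lambda d_i^{-\gamma})\leq t$ always holds, so (\ref{new}) is valid with $\kappa=1+\delta$.

Both arguments rely on the closed form (\ref{fit}). They do not cover the criterion that penalizes the singular values of $C$ instead of $XC$ under a general design.

\appendix
\section*{Technical details}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Theorem \ref{thm:opt}}

\begin{proof}
We first prove von Neumann's inequality for $n\times q$ matrices,
\begin{equation}
\langle A,B\rangle\leq\sum_i d_i(A)d_i(B),\label{trace}
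\end{equation}
by induction on $r(A)+r(B)$. It is trivial if $A=B=0$. Otherwise, by symmetry, assume $k=r(A)\geq r(B)$. Take an SVD $A=\sum_{i\leq k}\alpha_ix_iy_i^\T$ with $\alpha_i=d_i(A)$, and put $T=\sum_{i\leq k}x_iy_i^\T$. The matrix $A-\alpha_kT$ has singular values $(\alpha_i-\alpha_k)_+$ and rank less than $k$, so the induction hypothesis applies to it and $B$. Also $x^\T Ty\leq1$ for all unit vectors $x,y$, so expanding $B$ in its SVD gives $\langle T,B\rangle\leq\sum_{i\leq k}d_i(B)$. Hence
\[
\langle A,B\rangle=\langle A-\alpha_kT,B\rangle+\alpha_k\langle T,B\rangle
\leq\sum_{i\leq k}(\alpha_i-\alpha_k)d_i(B)+\alpha_k\sum_{i\leq k}d_i(B),
\]
which is (\ref{trace}).

Now fix $C$ and let $g_i=d_i(C)$. The sequences $s_i$ and $d_i-\eta s_i$ are non-negative and non-increasing, so they are the singular values of $S$ and $Y-\eta S$. Since $(d_i-\lambda w_i)s_i=s_i^2$, we have $f(S)=\frac12\|Y\|_F^2-\frac12\|S\|_F^2$. By (\ref{trace}) and $d_i-\lambda w_i\leq s_i$,
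\[
\langle Y-\eta S,C\rangle-\lambda\sum_iw_ig_i\leq(1-\eta)\sum_is_ig_i
\leq\frac{1-\eta}{2}\left(\|S\|_F^2+\|C\|_F^2\right).
\]
Therefore
\begin{align*}
f(C)-f(S)&=\frac12\left(\|S\|_F^2+\|C\|_F^2\right)-\langle Y,C\rangle+\lambda\sum_iw_ig_i\\
&\geq\frac\eta2\left(\|S\|_F^2+\|C\|_F^2\right)-\eta\langle S,C\rangle=\frac\eta2\|C-S\|_F^2,
\end{align*}
which is (\ref{growth}).

The condition on $\eta$ reads $\eta(s_k-s_{k+1})\leq d_k-d_{k+1}$ for $k<h$. It always holds for $\eta=0$, so $S$ is a minimizer. Under (\ref{ties}) it holds for some $\eta>0$, so $S$ is the only minimizer. If (\ref{ties}) fails at $k$, exchanging $s_k$ and $s_{k+1}$ in (\ref{asvt}) gives a different matrix with the same singular values and the same distance from $Y$, hence a second minimizer.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:reg}}

\begin{proof}
Let $f$ be the criterion (\ref{crit}) with data $PY$. Then $F(B)=\frac12\|Y-PY\|_F^2+f(XB)$, so the first claim follows from (\ref{fit}) and Theorem \ref{thm:opt}. Infinite weights do not affect the proof of that theorem: if $f(C)<\infty$, then $g_i=s_i=0$ wherever $w_i=\infty$.

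For the weights (\ref{weights}), $s_i=\phi(d_i)$ with $\phi(x)=(x-\lambda x^{-\gamma})_+$. This function is continuous and vanishes when $x^{\gamma+1}\leq\lambda$. Elsewhere its derivative is $1+\gamma\lambda x^{-\gamma-1}\leq1+\gamma$. Thus $x-\phi(x)/(1+\gamma)$ is non-decreasing, and (\ref{growth}) applies with $\eta=1/(1+\gamma)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:pred}}

We use two textbook facts. Weyl's inequality states that $|d_i(A)-d_i(B)|\leq d_1(A-B)$ for matrices of the same size \citep[Theorem 3.3.16]{hj}. If $G$ is an $m\times q$ matrix of independent $N(0,1)$ variables and $x>0$, then $\Pr\{d_1(G)>\sqrt m+\sqrt q+x\}\leq e^{-x^2/2}$ \citep[Theorem II.13]{ds}.

\begin{proof}
Write $P=QQ^\T$, where $Q$ has $r_x$ orthonormal columns. Apply the Gaussian bound to $G=Q^\T E/\sigma$ with $x=\theta(\sqrt{r_x}+\sqrt q)$. As $x^2>\theta^2(r_x+q)$, the event $d_1(PE)\leq\delta t$ has the stated probability. We work on this event.

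Since $PY=XC+PE$ and $r(XC)\leq r^*$, Weyl's inequality gives
\begin{equation}
d_i>(2-\delta)t\geq t\quad(i\leq r^*),\qquad d_i\leq\delta t\leq t\quad(i>r^*).\label{split}
\end{equation}
We have $s_i>0$ exactly when $d_i>t$, so $\hat r=r^*$. Put $\beta=(2-\delta)^{-\gamma}$. The singular values of $PY-X\hat C$ are, in some order, $d_i-s_i=\min(d_i,t^{\gamma+1}d_i^{-\gamma})$. By (\ref{split}) these are at most $\beta t$ for $i\leq r^*$ and at most $\delta t$ for $i>r^*$. Hence
\begin{equation}
d_1(X\hat C-XC)\leq d_1(X\hat C-PY)+d_1(PE)\leq\kappa t.\label{op}
\end{equation}
The matrix $X\hat C-XC$ has at most $2r^*$ non-zero singular values. Its squared Frobenius norm is therefore at most $2r^*\kappa^2t^2$, which is (\ref{new}).

Finally, $(2c+\delta)^{-\gamma}\leq\beta$ and $a(1-a)\leq1/4$, so
\[
2\kappa^2\leq2(2\delta+\beta)^2\leq4(\sqrt2\delta+\beta)^2
\leq\frac{\{\sqrt2\delta+2\beta-(2c+\delta)^{-\gamma}\}^2}{a(1-a)}.
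\]
The term of (\ref{old}) that involves $B$ is non-negative, so (\ref{new}) implies (\ref{old}).
\end{proof}

\subsection*{Proof of Corollary \ref{cor:fixed}}

\begin{proof}
On the same event, (\ref{split}) gives $d_i>t\geq\lambda w_i$ for $i\leq r^*$ and $d_i\leq t\leq\lambda w_i$ for $i>r^*$. Thus $\hat r=r^*$, and $d_i-s_i=\min(d_i,\lambda w_i)\leq t$ for all $i$. So (\ref{op}) holds with $1+\delta$ in place of $\kappa$. The error matrix again has rank at most $2r^*$, and $t=\lambda M$ gives the result.
\end{proof}

\end{document}
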